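# Learning Identifiable Concepts from Corrupted Attribute Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator can compose concepts reliably only if its training data determine them. For concepts switched on and off by binary attributes, the existing guarantee needs every attribute of every image to be recorded correctly. We prove identifiability when the attributes are hidden and each image carries an annotation produced by an unknown noise channel. Every invertible channel is allowed, and so is almost every channel with only $n+2$ outputs for $n$ concepts. No anchor points are needed, and the concept distributions need not be generic. We ask only that at most one concept belong to an explicit class, which contains gamma concepts and no Gaussian ones. Two concepts from this class can defeat identifiability. For arbitrarily dependent concepts, we determine exactly which sets of attribute combinations guarantee identifiability under invertible noise.

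## 1 Introduction

A person can learn what a mustache is from photographs whose captions are often wrong. We ask whether a generative model can do the same without entangling the mustache with age or gender.

Our starting point is Theorem 1 of *Learning Identifiable Concepts for Compositional Image Generation* (Anonymous, n.d.), which we call the source paper. It identifies scalar concepts when, for each attribute, two observed label vectors differ in that attribute alone. Its proof divides the two label-conditional densities, so that all other concepts cancel. Label noise destroys this cancellation. Each observed class becomes an unknown mixture, within which the concepts are in general dependent.

We replace cancellation by an algebraic argument. The probability of an annotation given an image is a rational function of the concepts' likelihood ratios. Two explanations of the same data are therefore linked by a birational map, and we show that this map acts on each concept separately.

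Our contributions are as follows:

- (i) We identify the concepts and their number from noisy or coarse annotations, under weaker regularity and variability conditions than those of the source paper (Theorem 1).
- (ii) We determine the generated distribution at all $2^n$ attribute combinations, including unseen ones, up to two numbers per concept (Theorem 1).
- (iii) For dependent concepts, we give a necessary and sufficient condition on the attribute combinations, with no exceptional class of distributions (Theorem 2).
- (iv) We show by counterexamples why the restrictions are needed, and recover the source theorem in a sharp form (Section 4).

## 2 Related Work

**Nonlinear ICA and Concept Learning.** Hyvärinen et al. (2019) and Kong et al. (2022) identify $n$ changing components from $2n+1$ observed environments. Wendong et al. (2023) use interventions with known targets whose density ratios have nonzero derivative almost everywhere. Yi et al. (2026) unify such arguments through log density ratios, and extend them to the affine hull of the observed attributes. In these results, the variable that selects the latent distribution is observed. Kivva et al. (2022) need no labels, but use a Gaussian mixture prior and a piecewise affine generator. Our selecting variable is hidden, and both the concept distributions and the generator are nonparametric.

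**Learning with Label Noise.** Mixtures of classes can be separated under anchor-type or geometric conditions on the clean classes (Katz-Samuels et al., 2019; Li et al., 2021). They can also be separated using independence among observed features (Liu et al., 2023; Kanamori et al., 2026). We allow likelihood ratios bounded away from zero and infinity, and our independent features are themselves unknown. Appendix A credits the mathematical tools.

## 3 Compositional Image Generation from Corrupted Labels

### 3.1 Image Generation Process

Let $A\in\{0,1\}^n$ be the attribute vector. Its entries may be dependent, and $S$ denotes its support. As in the source paper,

$$x=g(z_1,\dots,z_n,z_c),\qquad p(z\mid A=a)=p_c(z_c)\prod_{i=1}^n p_{i,a_i}(z_i).\tag{1}$$

Here $z_i\in\mathbb R^{d_i}$ is a concept and $z_c\in\mathbb R^{d_c}$ is the remaining content, which may be absent. Define

$$r_i=p_{i,1}(z_i)/p_{i,0}(z_i),\qquad r^a=\prod_i r_i^{a_i}.$$

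Let $I_i\subset(0,\infty)$ be the interior of the range of $r_i$. Let $f_i$ be the density of the absolutely continuous part of the law of $r_i$ under $p_{i,0}$.

Concept $i$ is of **rational type** if the distributional derivative $(\log f_i)'$ equals one rational function on $I_i$ outside a finite set. Gamma and beta laws for $r_i$ are examples.

### 3.2 Noisy and Coarse Annotations

We observe $x$ and an annotation $y$ taking finitely many values, each with positive probability. Given $A$, the annotation is independent of $z$. The matrix $\pi(a,y)$ of joint probabilities is unknown, and so is $S$. Bayes' rule gives

$$\Pr(y\mid x)=P_y(r):=\frac{F_y(r)}{F(r)},\qquad F_y(r)=\sum_{a\in S}\pi(a,y)r^a,\qquad F=\sum_yF_y.\tag{2}$$

The polynomials $F_y$ are multi-affine, meaning of degree at most one in each variable. The annotation is **separating** if every $r_i$ is a rational function of $(P_y)_y$.

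**Proposition 1.** *Suppose the differences of elements of $S$ generate the group $\mathbb Z^n$.*

- *(a) If the noise is invertible, meaning $\operatorname{rank}\pi=|S|$, then the annotation is separating.*
- *(b) If $y$ has at least $n+2$ values, then the annotation is separating for Lebesgue-almost every $\pi$ with attribute support $S$.*

The variability assumption of the source paper says that every unit vector $e_i$ is such a difference, so it implies this hypothesis. The converse fails: for $n\ge5$, take all vectors of weight 0, 3 or 5. By part (b), an annotation of $\lceil\log_2(n+2)\rceil$ bits can suffice even when all $2^n$ combinations occur.

### 3.3 Estimation

A **fitted model** is a second model of the same form with the same joint law of $(x,y)$. It chooses its own number of concepts, densities, generator, attribute set and noise. Its quantities carry hats, except that its likelihood ratios are called $s_j$.

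A Möbius map is a nonconstant ratio of two affine functions of one variable.

### 3.4 Identifiability Guarantee for the Concepts

**Theorem 1 (Identifying concepts from corrupted labels).** *Suppose that the true and fitted models satisfy the following assumptions:*

- *A1 (Smooth and positive density): The densities in (1) are positive and $C^1$.*
- *A2 (Invertibility): The two generators are homeomorphisms onto the same set $\mathcal X$.*
- *A3 (Concept regularity): No likelihood ratio is constant on a nonempty open set.*
- *A4 (Annotation variability): The annotation is separating.*

*Then $\hat n=n$, and the fitted concepts can be numbered so that the following hold.*

*(a) For every concept $i$ not of rational type, $s_i$ is a Möbius function of $r_i$ throughout $\mathcal X$. If $d_i=\hat d_i=1$, then $\hat z_i=h_i(z_i)$ for a homeomorphism $h_i$.*

*(b) If at most one true concept is of rational type, then (a) holds for every concept. Moreover, there are real numbers $\theta_{i,0}\ne\theta_{i,1}$ such that, for every $b\in\{0,1\}^n$, the fitted image distribution at $b$ is the image under $g$ of the density*

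$$p_c\prod_i\big[(1-\theta_{i,b_i})p_{i,0}+\theta_{i,b_i}p_{i,1}\big].\tag{3}$$

*If $r_i$ and $s_i$ both have range $(0,\infty)$, then $\{\theta_{i,0},\theta_{i,1}\}=\{0,1\}$.*

Thus noise can miscalibrate a switch, but it cannot make that switch act on another concept. The miscalibration is unavoidable in general. If $\pi$ is positive on the whole cube, slightly mixing $p_{i,0}$ and $p_{i,1}$ can be offset by a small change in $\pi$. The proof is in Appendix B.

### 3.5 An Exact Criterion for Dependent Concepts

Concepts may remain dependent even given their attributes. As in energy-based composition (Du et al., 2020), replace the density in (1) by

$$p(z\mid a)=Z_a^{-1}\,q(z)\prod_i r_i(z_i)^{a_i}.\tag{4}$$

Here $q$ and the $r_i$ are arbitrary positive continuous functions with finite normalizers $Z_a$. This family contains (1).

Call $S$ **rigid** if the only affine functions on $\mathbb R^n$ that map $S$ into $\{0,1\}$ are $0$, $1$, $a_i$ and $1-a_i$.

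**Theorem 2 (Attribute sets that withstand label noise).** *Let $n\ge2$. Consider models (4) with scalar concepts satisfying A2 and A3, and let the true noise be invertible.*

- *(a) If $S$ is rigid, every fitted model with at most $n$ concepts has exactly $n$, and recovers them up to a permutation and componentwise homeomorphisms. Nothing is assumed about its attribute set or noise.*
- *(b) If $S$ is not rigid, this conclusion fails for the concepts $z\sim\mathcal N(a,I)$, whatever the noise.*

The proof is in Appendix C.

Few combinations are needed for rigidity. Kahn et al. (1995), extending Odlyzko (1988), prove the following for an absolute constant $C$. If $k\le N-C$, then with probability tending to one as $N\to\infty$, $k$ independent uniform vectors in $\{\pm1\}^N$ are linearly independent, and their span contains no sign vectors except themselves and their negatives.

Draw $N$ uniform attribute vectors as the rows of a sign matrix, append a constant column, and multiply the rows by independent random signs. The quoted result with $k=n+1$ shows that **$n+O(1)$ random attribute combinations are rigid with high probability**.

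## 4 Examples and Sharpness

### 4.1 Gaussian Concepts Are Covered

Let $p_{i,0}\neq p_{i,1}$ be scalar Gaussians, and standardize $p_{i,0}$. If the variances agree, $r_i$ is log-normal, so $rf_i'/f_i$ is a nonconstant affine function of $\log r$.

Otherwise $\log r=t_0+\kappa w^2$, where $w=z_i-z_0$ and $\kappa\ne0$. Then $f_i\propto r^{-1}|w|^{-1}e^{-w^2/2}\cosh(z_0w)$, and

$$\frac{rf_i'}{f_i}=-1-\frac1{2\kappa}+\frac{z_0w\tanh(z_0w)-1}{2\kappa w^2}.$$

The last term decays like a power of $1/|\log r|$, which no rational function does. So in neither case is the concept of rational type.

### 4.2 Two Concepts of Rational Type Can Be Mixed

Suppose $a_1a_2=0$ on $S$, and let $e^{z_i}\sim\mathrm{Gamma}(2+a_i)$ for $i=1,2$. Following Lukacs (1955), put

$$u=e^{z_1}+e^{z_2},\qquad w=e^{z_1-z_2}.$$

Use $\log u$ and $\log w$ as fitted concepts. Let $u\sim\mathrm{Gamma}(4+b_1)$, and give $w$ the density $12w^{1+b_2}(1+w)^{-5}$.

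A change of variables shows that the true states $10$ and $01$ are the fitted states $11$ and $10$. The true state $00$ is the equal mixture of the fitted states $00$ and $01$. Hence every annotation law can be matched.

The fitted ratios $(u/4,w)$ are a birational function of the true ratios $(e^{z_1}/2,e^{z_2}/2)$. So the fitted model satisfies A1–A4 whenever the true one does, yet it mixes two concepts. Thus "at most one" in Theorem 1(b) cannot become "at most two".

This also gives an exact criterion within the independent model (1). Suppose $S$ contains every $e_i$ and is closed under switching attributes off, and the true noise is invertible. Among models with $n$ scalar concepts satisfying A1–A4, *identifiability holds for all concept distributions if and only if every two attributes occur together*. The example proves necessity. For sufficiency, an affine function involving both $a_i$ and $a_k$ takes at least three values on $\{0,e_i,e_k,e_i+e_k\}$. Hence $S$ is rigid and Theorem 2 applies.

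### 4.3 Real Span Cannot Replace Integer Span

Let $S$ consist of the even-weight vectors in $\{0,1\}^4$, and let $z\sim\mathcal N(a,I)$. The differences span $\mathbb R^4$ but generate a subgroup of index two in $\mathbb Z^4$. The reflection

$$z\mapsto z-\tfrac12(z_1+z_2+z_3+z_4-2)(1,1,1,1)$$

exchanges $0000$ with $1111$ and fixes the rest of $S$. Swapping two labels therefore cannot be distinguished from mixing all four concepts.

### 4.4 Clean Labels

We read the source theorem as its proof uses it. The distributions match for each label, and the generators have a common image. Both states of a concept have positive density on a common interval, which we identify with $\mathbb R$. Concept regularity means that $r_i'$ never vanishes. Part (a) below contains that theorem.

**Proposition 2.** *Assume (1), A1 and A2, with all likelihood ratios nonconstant.*

- *(a) Suppose $y=A$ in both models and $e_i\in\operatorname{span}_{\mathbb R}(S-S)$. Then $s_i=r_i$. If also $d_i=\hat d_i=1$ and $r_i$ satisfies A3, then $\hat z_i=h_i(z_i)$ for a homeomorphism $h_i$.*
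- *(b) Suppose the densities are $C^\infty$ and $d_c\ge1$. For any annotation, $z_i$ is not identifiable if $e_i\notin\operatorname{span}_{\mathbb R}(S-S)$, if $d_i\ge2$, or if $r_i$ violates A3. If $y$ has at most $n$ values, some concept is not identifiable.*

In particular, the count $n+2$ in Proposition 1 is within one of the least possible. Both propositions are proved in Appendix D.

## 5 Limitations, Discussion, and Conclusion

Our results have four limitations. 1) They concern population distributions and give no sample bounds. 2) Annotation errors may depend on all the attributes, but not further on the image. 3) Theorem 1, like the source theorem, imposes its assumptions on the fitted model too. 4) We do not classify all independent models that have both a nonrigid attribute set and several concepts of rational type.

Within these limits, correct attribute labels are unnecessary. The on/off structure of the concepts identifies them through an unknown annotation process, and determines how they compose in combinations that were never observed.

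## References

- Anonymous. Learning identifiable concepts for compositional image generation. Manuscript under double-blind review, n.d.
- Y. Du, S. Li, and I. Mordatch. Compositional visual generation with energy based models. *NeurIPS*, 2020.
- M. Eichler. Note zur Theorie der Kristallgitter. *Math. Ann.*, 1952.
- G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory A*, 2000.
- Y. Gyotoku. The independence-preserving property and planar web geometry. arXiv:2607.20646, 2026.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- N. Ilten and A. Zotine. On Fano schemes of toric varieties. *SIAM J. Appl. Algebra Geom.*, 2017.
- A. Kagan, Yu. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
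- J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 1995.
- T. Kanamori, Y. Hirose, and S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.
- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.
- B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- L. Kong et al. Partial identifiability for domain adaptation. *ICML*, 2022; arXiv:2306.06510.
- X. Li et al. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
- Y. Liu, H. Cheng, and K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.
- E. Lukacs. A characterization of the gamma distribution. *Ann. Math. Statist.*, 1955.
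- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
- M. Sasada and R. Uozumi. Yang–Baxter maps and independence preserving property. arXiv:2212.00963, 2022.
- L. Wendong et al. Causal component analysis. *NeurIPS*, 2023.
- S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

## A Related Work

**Independence-Preserving Maps.** Lukacs (1955) and Sasada and Uozumi (2022) study particular birational maps of the plane that preserve independence. Gyotoku (2026) treats planar maps through web geometry. Lemma 4 below concerns an unknown birational map in any dimension, with polynomial weights on both sides.

**Borrowed Techniques.** Eliminating terms by directional derivatives is the Darmois–Skitovich method (see Kagan et al., 1973). The passage from separated derivatives to a group law follows the idea of Elekes and Rónyai (2000). The last step of Lemma 4 is a special case of the uniqueness of orthogonal lattice decompositions (Eichler, 1952). Theorem 2 draws on the link between two-valued affine functions and lines on toric varieties (see Ilten and Zotine, 2017). Proposition 2 uses the affine-hull argument found in Yi et al. (2026), and extends the plateau counterexample of Wendong et al. (2023). We prove the versions we need.

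## B Proof of Theorem 1

Write $B=\prod_iI_i$, $\varphi_i=\log f_i$ and $\psi_j=\log\hat f_j$. "Generic" means outside a proper algebraic subset.

### B.1 Reduction to a Birational Map

**Lemma 1.** *The function $f_i$ vanishes almost everywhere outside $I_i$, and $\varphi_i$ is locally integrable on $I_i$.*

*Proof.* The range of $r_i$ is an interval, which gives the first claim.

Let $[t_0,t_1]\subset I_i$. Choose a segment in $\mathbb R^{d_i}$ with $r_i<t_0$ at one end and $r_i>t_1$ at the other. The same holds for all parallel segments in a thin tube. On this tube, $r_i$ has some Lipschitz constant $L$ and $p_{i,0}$ is bounded below.

For Borel $E\subset[t_0,t_1]$, each segment meets $r_i^{-1}(E)$ in length at least $|E|/L$. By Fubini, $f_i$ is bounded below by a positive constant on $[t_0,t_1]$. Since also $\log f_i\le f_i$, the claim follows. ∎

**Lemma 2.** *We have $\hat n=n$. There is a real birational map $\Phi$ with $s(x)=\Phi(r(x))$ on a dense subset of $\mathcal X$. For almost every $r\in\mathbb R^n$, with $s=\Phi(r)$,*

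$$F(r)\prod_if_i(r_i)=\hat F(s)\prod_j\hat f_j(s_j)\,|\det D\Phi(r)|.\tag{5}$$

*Proof.* The posteriors $P(r(x))$ and $\hat P(s(x))$ agree almost surely, hence everywhere by continuity and full support. The ranges of $r$ and $s$ contain open boxes. So the $P_y$ and the $\hat P_y$ satisfy the same polynomial relations.

By A4, the assignment $P_y\mapsto\hat P_y$ extends to a field isomorphism $\mathbb R(r)\cong\mathbb R(s)$. This gives $\hat n=n$ and the map $\Phi$.

Write $r_i=R_i(P)/Q(P)$ and $s_j=\hat R_j(\hat P)/Q(\hat P)$, with polynomial numerators and a common polynomial denominator $Q$. Choose nonempty Zariski-open sets $U,\hat U$ on which $Q\circ P$ and $Q\circ\hat P$, respectively, are defined and nonzero, and such that $\Phi:U\to\hat U$ is a diffeomorphism.

Then $r(x)\in U$ if and only if $s(x)\in\hat U$, and in that case $s(x)=\Phi(r(x))$. Such $x$ are dense, because by A3 the image under $r$ of any open latent box has nonempty interior.

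The law of $r$ is $F$ times the product of the laws of the $r_i$ under $p_{i,0}$. The map $\Phi$ carries its restriction to $U$ to the corresponding law on $\hat U$. Taking absolutely continuous parts gives (5). ∎

### B.2 Separation of Variables

Identify $K=\mathbb R(r)=\mathbb R(s)$. By (5), after removing suitable proper algebraic sets, $\Phi$ maps $B$ diffeomorphically onto $\hat B$.

Let $\mathcal D$ consist of the distributions defined on $B$ outside a proper algebraic set, identifying two of them if they agree outside such a set. It is a $K$-vector space containing $K$, and $\Phi$ identifies it with its fitted counterpart. Partial derivatives act on $\mathcal D/K$ and obey the chain rule.

**Lemma 3.** *For each $i$, let $e_{i1},e_{i2},\dots$ be finitely many finite-order distributions on $I_i$. Suppose that $1,e_{i1},e_{i2},\dots$ are linearly independent over $\mathbb R[r_i]$ for each $i$. Then the classes of all the $e_{ik}$ in $\mathcal D/K$ are linearly independent over $K$.*

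*Proof.* Clearing denominators in a relation gives a distribution $\Theta=Q_0+\sum Q_{ik}e_{ik}$ on $B$, with polynomial coefficients, supported in the zero set of a nonzero polynomial $Q$.

A distribution of order $m$ annihilates test functions whose derivatives through order $m$ vanish on its support (Hörmander, 1983, Theorem 2.3.3). Hence $Q^{m+1}\Theta=0$ on $B$ for some $m$.

For each $i$, the distributions $r_i^l$ and $r_i^le_{ik}$ are linearly independent over $\mathbb R$. So are their tensor products across $i$. Thus every $Q^{m+1}Q_{ik}$ is zero. ∎

Let $\mathcal M_i\subset\mathcal D/K$ be the $K$-span of the finite-order distributions in $r_i$ alone. Lemma 3 has two consequences:

- The sum of the $\mathcal M_i$ is direct.
- Finite-order distributions in $r_i$ that are dependent over $K$ modulo $K$ already satisfy such a relation with coefficients in $\mathbb R[r_i]$.

The same holds for the spaces $\hat{\mathcal M}_j$ defined using $s_j$.

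### B.3 Concepts Not of Rational Type

Call $i$ and $j$ **matched** if $s_j\in\mathbb R(r_i)$. In that case $r_i$ is algebraic over $\mathbb R(s_j)$, which is algebraically closed in $K$. So $\mathbb R(r_i)=\mathbb R(s_j)$, and $s_j$ is a Möbius function of $r_i$. By (5), this function maps $I_i$ onto $\hat I_j$.

**Lemma 4.** *Every index not of rational type, in either model, is matched.*

*Proof.* **Step 1: isolating the unmatched indices.** Let $\alpha_i$ and $\beta_j$ be the classes of $\varphi_i'$ and $\psi_j'$ in $\mathcal D/K$. By Lemma 3, they vanish exactly for concepts of rational type. Put $J_{ji}=\partial s_j/\partial r_i$. Differentiating the logarithm of (5) gives

$$\alpha_i=\sum_jJ_{ji}\beta_j.\tag{6}$$

Let $C$ and $\hat C$ be the sets of unmatched indices not of rational type in the two models. Take $j\in\hat C$.

If $\alpha_i=0$, directness in (6) gives $J_{ji}=0$. If $i$ is matched with $l$, then $\alpha_i\in\hat{\mathcal M}_l$, and again $J_{ji}=0$. Thus $s_{\hat C}$ depends only on $r_C$, and by symmetry $r_C$ depends only on $s_{\hat C}$.

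Suppose these sets are nonempty. We obtain a birational map $\Phi_C:r_C\mapsto s_{\hat C}$. Every coordinate of this map, and of its inverse, depends on at least two variables. Integrating out the other coordinates shows that

$$\Phi_C\ \text{ carries }\ F_C\prod_{i\in C}f_i\,dr_C\ \text{ to }\ \hat F_{\hat C}\prod_{j\in\hat C}\hat f_j\,ds_{\hat C}.\tag{7}$$

The weights $F_C$ and $\hat F_{\hat C}$ are nonzero multi-affine polynomials with nonnegative coefficients, since $\int f_i$, $\int r_if_i$ and their fitted counterparts lie in $(0,1]$. For the rest of the proof, indices range over $C$ and $\hat C$.

**Step 2: a linear relation between rational differentials.** Given $j$, choose $i\ne k$ with $J_{ji}J_{jk}\ne0$. Differentiate (6) in $r_k$ and take the component in $\hat{\mathcal M}_j$:

$$(\partial_kJ_{ji})\beta_j+J_{ji}J_{jk}\beta_j'=0.$$

By Lemma 3, $\beta_j'=\hat\kappa_j(s_j)\beta_j$ for a rational function $\hat\kappa_j$. By symmetry, $\alpha_i'=\kappa_i(r_i)\alpha_i$.

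Now take the full differential of (6) and compare coefficients of the independent classes $\beta_j$. For all $i,j$,

$$dJ_{ji}=J_{ji}\,(\kappa_i\,dr_i-\hat\kappa_j\,ds_j).$$

On a small ball where all these functions are regular, put $E_i=\exp\int\kappa_i\,dr_i$ and $\hat E_j=\exp\int\hat\kappa_j\,ds_j$. Then $J_{ji}=T_{ji}E_i/\hat E_j$ for a constant invertible matrix $T$. Every row of $T$ and of $T^{-1}$ has at least two nonzero entries.

Given $i$, choose $j$ and $k\ne i$ with $T_{ji}T_{jk}\ne0$. Then $E_i(r_i)/E_k(r_k)$ is a constant multiple of $J_{ji}/J_{jk}$. Fixing $r_k$ shows that $E_i$ is rational, and by symmetry so is $\hat E_j$. The rational differentials $\omega_i=E_i\,dr_i$ and $\hat\omega_j=\hat E_j\,ds_j$ therefore satisfy

$$\hat\omega_j=\sum_iT_{ji}\,\omega_i.\tag{8}$$

**Step 3: the map is monomial in suitable coordinates.** Work on a product of complex projective lines. Let $\zeta$ be a point that is not a pole of $\omega_i$, and let $H=\{r_i=\zeta\}$. Near a generic point of $H$, each $s_j$ is a holomorphic map to the projective line, and the right side of (8) is holomorphic.

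No $s_j$ is constant on $H$. If its constant value were a pole of $\hat\omega_j$, the left side of (8) would have a pole along $H$. For any other constant value, restricting (8) to $H$ would give $\sum_{k\ne i}T_{jk}\omega_k=0$. This is impossible because row $j$ has at least two nonzero entries.

Hence at a generic point of $H$, each $s_j$ avoids the zeros and poles of $\hat\omega_j$ and the endpoints of $\hat I_j$. We draw two conclusions.

*First, $\zeta$ is not a zero of $\omega_i$.* Local primitives of the $\hat\omega_j$ are coordinates at the image point. By (8), $\Phi_C$ then factors locally through the primitives of the $\omega_k$. At a zero, a primitive of $\omega_i$ equals $t^e$ in a local coordinate $t$, with $e\ge2$. So $\Phi_C$ would be invariant under a nontrivial rotation of $t$, contradicting generic injectivity.

*Second, $\zeta$ is not an endpoint of $I_i$, finite or infinite.* Otherwise choose the generic point to be real, with $r_k\in I_k$ for $k\ne i$. The indicator of $\prod_j\hat I_j$, composed with $\Phi_C$, is constant near this point. By (7), it equals the indicator of $\prod_kI_k$ almost everywhere. But the latter takes both values on sets of positive measure in every neighborhood of the point.

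So $\omega_i$ has no zeros, and it has poles at both endpoints of $I_i$. A rational differential on the projective line has two more poles than zeros, counted with multiplicity. Therefore $\omega_i$ is a constant multiple of $d\rho_i/\rho_i$, where

$$\rho_i=\frac{r_i-t_0}{t_1-r_i}\ \text{ if } I_i=(t_0,t_1)\text{ is bounded},\qquad \rho_i=r_i-t_0\ \text{ if } I_i=(t_0,\infty).\tag{9}$$

Define $\sigma_j$ from $s_j$ in the same way. Then (8) becomes $d\log\sigma_j=\sum_iM_{ji}\,d\log\rho_i$. The entry $M_{ji}$ is the order of $\sigma_j$ along $\rho_i=0$, so it is an integer. By symmetry $M^{-1}$ is integral too. Every row of either matrix has at least two nonzero entries.

After rescaling each $\sigma_j$ by a positive constant, we have $\log\sigma=M\tau$, where $\tau=\log\rho$ ranges over $\mathbb R^C$.

**Step 4: Gaussian tails.** In these coordinates, (7) reads

$$\sum_iu_i(\tau_i)-\sum_j\hat u_j\big((M\tau)_j\big)=L(\tau)\quad\text{a.e.}\tag{10}$$

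Here $e^{u_i}=f_i\,dr_i/d\tau_i$ is integrable, $\hat u_j$ is defined likewise, and $L=\log\hat F_{\hat C}-\log F_C$.

By (9), $L$ is a signed sum of logarithms of Laurent polynomials in $\rho$ with nonnegative coefficients. Its $\tau$-derivatives of every positive order are therefore bounded, and rational in $\rho$.

The linear forms $\tau_i$ and $(M\tau)_j$ are pairwise nonproportional. Fix one of them. For each other form, differentiate (10) in a direction that annihilates that form but not the fixed one. This shows that some derivative of each $u_i$ and each $\hat u_j$ is bounded and analytic. These functions thus have analytic versions, whose second derivatives grow at most polynomially.

The class of $u_i'$ in $\mathcal D/K$ is a constant multiple of $\alpha_i/E_i$, whose derivative is zero. Hence $u_i''=w_i(\rho_i)$ with $w_i$ rational. Polynomial growth in $\tau_i$ forces $w_i$ to be finite at $0$ and $\infty$. Likewise $\hat u_j''=\hat w_j(\sigma_j)$.

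Differentiating (10) twice in $\tau_i$ gives

$$\frac{w_i(\rho_i)}{\rho_i}-\frac1{\rho_i}\sum_jM_{ji}^2\,\hat w_j(\sigma_j)=\frac{\partial}{\partial\rho_i}\Big(\frac{\partial L}{\partial\tau_i}\Big).$$

Every $\sigma_j$ involves a variable other than $\rho_i$. For generic values of those variables, the sum is therefore regular at every nonzero complex pole of $w_i$. The right side is the derivative of a rational function and has no residues. So $w_i(\rho)/\rho$ has no residue at any nonzero complex point.

With $c_i=w_i(0)$, it follows that $(w_i(\rho)-c_i)/\rho=R_i'(\rho)$ for a rational function $R_i$. This derivative is regular on $[0,\infty)$ and is $O(1/\rho)$ at infinity. So $R_i$ is bounded on $(0,\infty)$. Absorbing a constant into $R_i$,

$$u_i'(t)=c_it+R_i(e^t),\qquad u_i(t)=\tfrac12c_it^2+O(1+|t|).$$

If $c_i=0$, concept $i$ would be of rational type. If $c_i>0$, then $e^{u_i}$ would not be integrable. Thus $c_i<0$, and likewise $\hat c_j<0$.

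**Step 5: the contradiction.** Since $L$ grows at most linearly, comparing quadratic growth in (10) gives $c_i=\sum_jM_{ji}^2\hat c_j$. Each row of the integer matrix $M$ has squared length at least two. Therefore

$$\sum_i|c_i|\ge2\sum_j|\hat c_j|.$$

The same argument for $M^{-1}$ gives $\sum_j|\hat c_j|\ge2\sum_i|c_i|$. Both sums are positive, which is a contradiction. ∎

### B.4 A Single Concept of Rational Type

**Lemma 5.** *If every true index other than $i$ is matched, then so is $i$.*

*Proof.* The remaining fitted coordinate $s_j$ generates $K$ over $\mathbb R(r_{-i})$. It is therefore a Möbius function of $r_i$ with coefficients in that field. Suppose $i$ is unmatched. Then $j$ is unmatched too, and both are of rational type by Lemma 4.

For almost every $r_{-i}$ in its box, (5) shows that this Möbius function maps $I_i$ onto $\hat I_j$. In the coordinates (9), it is therefore a positive multiple of $\rho$ or of $1/\rho$. One alternative holds on a set of positive measure, and hence identically. Replacing $\sigma$ by $1/\sigma$ if needed, we have $\sigma=\lambda(r_{-i})\rho$ with $\lambda$ rational and nonconstant.

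For almost every $r_{-i}$, equation (5) gives a positive function $k$, integrable against $d\rho/\rho$, of the form

$$k(\rho)=\ell(\rho)G(\rho)=\hat\ell(\rho)\hat G(\lambda\rho).$$

Here $\ell,\hat\ell$ are nonzero affine functions depending on $r_{-i}$. The functions $G,\hat G$ are fixed, and $v=\rho G'/G$ and $\hat v=\sigma\hat G'/\hat G$ are rational outside finite sets.

It follows that $v(\rho)-\hat v(\lambda\rho)$ is finite at $0$ and $\infty$ for infinitely many positive $\lambda$. Comparing leading coefficients for two values of $\lambda$ shows that $v$ and $\hat v$ are each finite there.

Choose $\lambda$ so that $v(\rho)$ and $\hat v(\lambda\rho)$ have no common nonzero complex pole. Each nonzero pole of $k'/k$ then comes from a zero of $\ell$ or $\hat\ell$, and is simple with residue one. Hence

$$\frac{k'}k=\frac\gamma\rho+\sum_{l=1}^m\frac1{\rho-\zeta_l},\qquad m\ge0.$$

So $k\asymp\rho^\gamma$ near zero and $k\asymp\rho^{\gamma+m}$ near infinity. Integrability requires both $\gamma>0$ and $\gamma+m<0$, which is impossible. ∎

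### B.5 Conclusion of the Proof

**Part (a).** Give matched indices the same number. Then $s_i\,\ell_{i,0}(r_i)=\ell_{i,1}(r_i)$ for linearly independent affine functions $\ell_{i,0},\ell_{i,1}$. This holds on a dense subset of $\mathcal X$ by Lemma 2, and so everywhere by continuity. Neither affine function vanishes on $\mathcal X$, since $s_i>0$ and they have no common zero.

Suppose both concepts are scalar. A level set of $z_i$ in $\mathcal X$ is connected, so its image under $\hat z_i$ is an interval. The ratio $s_i$ is constant on this interval, which by A3 must be a point. Thus $\hat z_i$ is a continuous function of $z_i$. Exchanging the models gives a continuous inverse. Together with Lemma 4, this proves (a).

**Part (b).** By Lemmas 4 and 5, all indices are matched. The polynomials

$$\tilde F_y(r)=\hat F_y(s)\prod_i\ell_{i,0}(r_i)$$

are multi-affine and have the same ratios as the $F_y$.

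Neither family has a nonconstant common factor. A variable occurring in such a factor could not occur in any cofactor, and so would be absent from all the ratios, contrary to A4. Hence $\tilde F_y=cF_y$ for a single constant $c$.

Let $\mu_a$ and $\hat\mu_b$ be the image distributions at attributes $a$ and $b$. The law of $x$ is $F\mu_0=\hat F\hat\mu_0$. Therefore

$$\hat\mu_b=s^b\hat\mu_0=c^{-1}\prod_i\ell_{i,b_i}(r_i)\,\mu_0.$$

Each factor has constant sign. Normalized to have mean one under $p_{i,0}$, it takes the form $1-\theta_{i,b_i}+\theta_{i,b_i}r_i$. The remaining constant is one because $\hat\mu_b$ is a probability measure. This proves (3), and linear independence gives $\theta_{i,0}\ne\theta_{i,1}$.

Finally, a Möbius bijection of $(0,\infty)$ is a multiple of $r_i$ or of $1/r_i$. This gives the last assertion. ∎

## C Proof of Theorem 2

**Part (a).** A rigid set spans $\mathbb R^n$ affinely, since otherwise infinitely many affine functions would vanish on it. Also, every pair $(a_i,a_k)$ takes all four values on $S$. Indeed, if $(b,b')$ were missing, the affine function $\mathbf 1[a_i=b]+\mathbf 1[a_k=b']$ would contradict rigidity.

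Formula (2) holds with $\pi(a,y)/Z_a$ in place of $\pi(a,y)$, and the two posteriors again agree everywhere. Invertibility of the noise gives constants $\Lambda_{ay}$ with $r^a=\sum_y\Lambda_{ay}F_y(r)$ for $a\in S$. The multi-affine polynomials $X_a=\sum_y\Lambda_{ay}\hat F_y$ therefore satisfy

$$X_a(s)=r^a\,\hat F(s)/F(r)>0\quad\text{on }\mathcal X.\tag{11}$$

Every integer relation $\sum_a\lambda_a(1,a)=0$ yields $\prod_aX_a^{\lambda_a}=1$. This is an identity of rational functions, because the range of $s$ contains an open box.

Fix an irreducible polynomial. Its multiplicity in $X_a$ respects all these relations, so it is an affine function of $a$. The multiplicity is 0 or 1, because $X_a$ is multi-affine. By rigidity it equals $0$, $1$, $a_i$ or $1-a_i$. Grouping factors gives

$$X_a=c_a\,G\prod_iG_{i,a_i}$$

for constants $c_a$ and multi-affine polynomials $G,G_{i,0},G_{i,1}$.

Take logarithms of absolute values in (11). Since $S$ spans affinely, comparing coefficients of $a_i$ shows that $r_i$ is a constant multiple of $|G_{i,1}/G_{i,0}|$. The quotient has constant sign on the connected set $\mathcal X$.

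No variable $s_j$ occurs in both $G_{i,b}$ and $G_{k,b'}$ with $i\ne k$, because their product divides some $X_a$. So the $n$ nonconstant ratios $r_i$ depend on disjoint nonempty sets of fitted variables. Since $\hat n\le n$, each set is a singleton and $\hat n=n$. Each $r_i$ is then a Möbius function of one $s_j$. The connectedness argument of Appendix B.5 completes the proof.

**Part (b).** Let $h(a)=v\cdot a+\kappa$ witness nonrigidity. We may assume that $v$ has at least two nonzero entries. Indeed, if it has only one, the corresponding attribute $a_i$ equals a constant $b$ on $S$, and we can use $a_k+a_i-b$ for any $k\neq i$.

Say $v_1v_2\ne0$. Define

$$\hat a=(h(a),a_2,\dots,a_n),\qquad \hat z_1=z_1/v_1,\qquad \hat z_k=z_k-v_kz_1/v_1\quad(k\ge2).$$

The map $a\mapsto\hat a$ sends $S$ injectively into $\{0,1\}^n$, and $a\cdot z=\hat a\cdot\hat z-\kappa\hat z_1$.

The true density is proportional to $e^{-|z|^2/2}e^{a\cdot z}$. In the new coordinates it again has the form (4), with $s_j=e^{\hat z_j}$ and with $e^{-\kappa\hat z_1}$ absorbed into $\hat q$. Setting $\hat\pi(\hat a,y)=\pi(a,y)$ gives a fitted model in which $\hat z_2$ depends on both $z_1$ and $z_2$. ∎

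## D Proofs of the Propositions

*Proof of Proposition 1.* (a) The $F_y$ span the monomials $r^a$ with $a\in S$. Each $r_i$ is a product of ratios of these monomials.

(b) For distinct $r,r'\in(\mathbb C\setminus\{0\})^n$, the hypothesis on $S$ makes the vectors $(r^a)_{a\in S}$ and $(r'^a)_{a\in S}$ linearly independent. If $y$ has $m$ values, linear dependence of $(F_y(r))_y$ and $(F_y(r'))_y$ is therefore a condition of codimension $m-1$ on the complex matrix $\pi$.

For generic $\pi$, the set of such pairs thus has dimension at most $2n-(m-1)<n$. So $P$ is generically injective, and hence birational onto its image in characteristic zero. For real $\pi$ the inverse is defined over $\mathbb R$, since extending scalars does not change the degree of the field extension. The exceptional matrices lie in a proper algebraic cone, which has measure zero in the probability simplex. ∎

*Proof of Proposition 2.* (a) For $a,b\in S$, the log density ratio of $\mu_a$ to $\mu_b$ equals both $(a-b)\cdot\log r$ and $(a-b)\cdot\log s$. A linear combination gives $s_i=r_i$ almost surely, and so everywhere. If $r_i$ satisfies A3, then so does $s_i$, by A2. The connectedness argument of Appendix B.5 now applies.

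(b) In each case, some open set of the concept space carries a smooth vector field that preserves $P$ and moves $z_i$:

- If $r_i$ is constant on an open set, move $z_i$ within that set.
- If $d_i\ge2$, move $z_i$ along the level sets of $r_i$ near a regular point.
- If the span condition fails, take $v\perp S-S$ with $v_i\ne0$. Near a point that is regular for every $r_k$, move $\log r$ in direction $v$.
- If $y$ has at most $n$ values, $P$ has rank less than $n$. Near a point of maximal rank, take a nonzero field tangent to its fibers, and let $i$ index a concept that it moves.

Choose local coordinates in which this field is $\partial_\xi$. Let $\eta$ be a coordinate of $z_c$, and let $p$ be the marginal density of $z$ in these coordinates. For a nonzero smooth function $\chi$ with compact support in the chart, the flow of

$$p^{-1}\big(\partial_\eta\chi\,\partial_\xi-\partial_\xi\chi\,\partial_\eta\big)$$

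preserves both $P$ and the law of $z$. It therefore preserves the law of $(z,y)$.

Let $\phi$ be its map at a small nonzero time. Keep all the densities and $\pi$, and set $\hat g=g\circ\phi^{-1}$. This is a fitted model with $\hat z=\phi(z)$. We have $\hat z=z$ for large $|z_c|$, while $\hat z_i\ne z_i$ somewhere. Hence no fitted concept is an invertible function of $z_i$ alone. ∎
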